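\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Convergence under Opponent Unawareness\\ in Linear-Quadratic Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms that learn from their own data may ignore one another and still reach equilibrium. \citet{cgz} proved this, with an explicit rate, for linear-quadratic stochastic games in which every player runs $\epsilon$-greedy iterated least squares on her own schedule. We give a short, self-contained proof of their theorem under the same assumptions. Its only probabilistic step is a scalar Chernoff bound for martingales, which controls the empirical correlations of the noise on all time windows at once. The rest is deterministic. Excitation follows from one triangular matrix and the Cauchy--Schwarz inequality, and asynchronous updates cost only two short windows per epoch. The proof also removes the burn-in time and slightly improves the logarithmic factors.
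\end{abstract}

\section{Introduction}

A pricing or trading algorithm often sees the market and its own past decisions, but not the decisions of its rivals. Learning with so little information is called \emph{radically uncoupled} \citep{fy}. It is especially delicate when the market has a state, because each learner then fits a dynamic model from which the other learners are missing.

\citet{cgz} showed that such learners converge in a broad class of linear-quadratic (LQ) games. Their explanation is simple. A player's regression absorbs the current feedback rules of her opponents, so each update is an approximate best response, and a stable equilibrium attracts such updates. The proof that the approximation is accurate is much longer. It treats separately the excitation of the regressors, the noise in the regression, the covariance estimate, and the mismatch between the players' clocks.

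In this paper, we show that all four can be read off from one elementary estimate on the noise.

\subsection{A Motivating Example: Dynamic Cournot Competition}

In the sticky-price market studied by \citet{cgz}, the next price $p_{t+1}$ is an affine function of the current price and the total output, plus a shock $\omega_t$. During an epoch, a firm produces $u_t=-Fp_t+f+\alpha v_t$, where $v_t$ is exploration noise. It then regresses $p_{t+1}$ on $(1,p_t,u_t)$. Up to a change of coordinates, the regressors are $(1,p_t,v_t)$, and one must show that these signals are far from collinear along the observed path.

To see why they are, correlate a linear combination of them with three test signals. The signal $v_t$ detects the coefficient of $v_t$. The previous shock $\omega_{t-1}$ then detects the coefficient of $p_t$, and the constant $1$ detects the remaining coefficient. The firm cannot observe $\omega_{t-1}$, but the proof is free to use it. The same triangular argument works in any dimension.

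\subsection{Our Contributions}

Our contributions are as follows.
\begin{itemize}
\item We prove Theorem~1 of \citet{cgz} in full, including random asynchronous schedules and both the high-probability and the almost-sure rates. The probabilistic tools are Ville's inequality and the moment generating function bounds for sub-Gaussian variables and their products. The proof needs no small-ball estimate, covering argument, matrix concentration or self-normalized inequality, and it does not condition on the schedules.
\item We obtain a slightly stronger statement (Theorem~\ref{thm}). The bound holds for all $t\ge3$, whatever the confidence level. In the estimation term, $\log t$ is replaced by $\log\log t$.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning under opponent unawareness.}
The model, the algorithm and the convergence theorem are due to \citet{cgz}, whose proof is the only earlier one we know. The algorithm adapts the single-agent schemes of \citet{mtr} and \citet{sf}. We keep the outer plan of \citet{cgz}: view each update as a noisy best response, then iterate the contraction. We replace their estimation analysis. That analysis rests on five auxiliary lemmas. It combines the block martingale small-ball method of \citet{smtjr}, a net argument, concentration for sub-Gaussian matrices, a self-normalized martingale bound, and Bernstein and maximal inequalities, and it tracks a starting epoch for each estimate. None of their lemmas is assumed here.

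\paragraph{Least squares in dynamical systems.}
Pathwise analysis of stochastic regression is classical \citep{lw}. \citet{sr} bound the Gram matrix from below by controlling the cross terms between state and noise. \citet{jp} split the regressor into a predictable part and a linear image of the pair formed by the previous shock and the current exploration noise. Both works use self-normalized bounds. We use the same pair as an instrumental variable, a standard device in system identification \citep{ss}, but only inside the proof. The change of coordinates that separates feedback from exploration appears in \citet{wj} and in \citet{cgz}.

\paragraph{Time-uniform concentration.}
Applying the inequality of \citet{ville} to exponential supermartingales, with one parameter for each geometric scale, is a standard route to iterated-logarithm bounds; see \citet{hrms}. The point here is that a single bound of this kind, stated for all windows, covers the whole multi-player analysis.

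\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A tuple such as $(1,x,u)$ is a stacked column vector. The positive constants $c$ and $C$ may change between occurrences. They depend only on the game, the initial state, the noise laws and the algorithm's parameters, and never on $t$, $k$, $\delta$ or the sample path. In the estimates, $O(\eps)$ denotes a matrix of norm at most $C\eps$.

Sections~\ref{sec:model} and~\ref{sec:nash} recall the model and its equilibrium. Section~\ref{sec:main} states the theorem, Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:concl} concludes. The complete proof is in Appendix~\ref{app}.

\section{Problem Formulation}\label{sec:model}

The setting and all assumptions are those of \citet{cgz}.

\subsection{Setup of LQ Stochastic Games}

There are $M$ players. Player $m$ chooses $u_t^m\in\R^{d_m}$, and the state $x_t\in\R^n$ moves from a given $x_0$ according to
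\begin{equation}\label{state}
x_{t+1}=A_0+Ax_t+\sum_{m=1}^M B_mu_t^m+\omega_t .
\end{equation}
Her cost is the expected sum, discounted at a factor $\rho\in(0,1)$, of
\[
x_t^\top Q_mx_t+x_{t+1}^\top H_mu_t^m+(u_t^m)^\top R_mu_t^m+x_t^\top q_m+(u_t^m)^\top r_m ,
\]
where $Q_m\succcurlyeq0$ and $R_m\succ0$. She uses controls $u_t^m=-F_mx_t+f_m+\alpha_mv_t^m$, with $\alpha_m\ge0$ and with strategy $\pi_m=(F_m,f_m)$ in the compact set
\[
\mathcal P_m=\{(F_m,f_m):\|F_m\|\le\kappa_m,\ \|f_m\|\le\kappa_m'\}.
\]
The sequences $(\omega_t),(v_t^1),\dots,(v_t^M)$ are mutually independent. Each is i.i.d., centered and sub-Gaussian, with $\operatorname{Cov}(\omega_t)=\Sigma_\omega\succ0$ and $\operatorname{Cov}(v^m_t)=I$.

Player $m$ sees only the states and her own controls. She believes that
\begin{equation}\label{perceived}
x_{t+1}=\Theta^\top z_t^m+\omega_t',\qquad z_t^m=(1,x_t,u_t^m),
\end{equation}
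for an unknown matrix $\Theta$ and centered i.i.d.\ noise with unknown covariance $\Sigma$. The pair $(\Theta,\Sigma)$ is \emph{feasible} if the infimum over $\mathcal P_m$ of her cost under \eqref{perceived} is finite for every initial state $x$ and every exploration scale $\alpha\ge0$. For a feasible pair, $\Phi_m(\Theta,\Sigma,x,\alpha)\in\mathcal P_m$ denotes the minimizer that she selects. As in \citet{cgz}, the availability of this (measurable) selection is part of the definition of the algorithm.

\subsection{The Multi-agent $\epsilon$-Greedy Iterated Least-Squares Algorithm}

\paragraph{Epochs and controls.}
Player $m$ has epoch lengths $\tau_m^{(k)}\ge1$ and update times $T_m^{(k)}=\sum_{i=1}^k\tau_m^{(i)}$, with $T_m^{(0)}=0$. Her $k$-th epoch is the set of integers $\mathcal I_m^{(k)}=[T_m^{(k-1)},T_m^{(k)})$. During this epoch she plays
\[
u_t^m=-F_m^{(k-1)}x_t+f_m^{(k-1)}+\alpha_m^{(k-1)}v_t^m .
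\]

\paragraph{Estimation.}
At time $T_m^{(k)}$ she uses a ridge parameter $\beta_m>0$ and sums over $t\in\mathcal I_m^{(k)}$ to compute
\begin{align}
\hat\Theta_m^{(k)}&=\Bigl(\beta_mI+\sum_t z_t^m(z_t^m)^\top\Bigr)^{-1}\sum_tz_t^mx_{t+1}^\top,\label{rls}\\
\hat\Sigma_m^{(k)}&=\frac1{\tau_m^{(k)}}\sum_t\bigl(x_{t+1}-(\hat\Theta_m^{(k)})^\top z_t^m\bigr)\bigl(x_{t+1}-(\hat\Theta_m^{(k)})^\top z_t^m\bigr)^\top .\notag
\end{align}

\paragraph{Fallback and update.}
She adopts this pair as her model $(\tilde\Theta_m^{(k)},\tilde\Sigma_m^{(k)})$ if it is feasible, and keeps her previous model otherwise. The model for $k=0$ is any feasible pair chosen at time zero. Her new strategy is
\[
\pi_m^{(k)}=(F_m^{(k)},f_m^{(k)})=\Phi_m\bigl(\tilde\Theta_m^{(k)},\tilde\Sigma_m^{(k)},x_{T_m^{(k)}},\alpha_m^{(k)}\bigr).
\]
In particular, $\pi_m^{(k)}\in\mathcal P_m$ on every sample path.

\section{Feedback Nash Equilibrium under Complete Information}\label{sec:nash}

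Let $\mathcal P=\prod_m\mathcal P_m$. If the opponents of player $m$ follow a profile $\pi\in\mathcal P$ without exploration, then \eqref{state} has the form \eqref{perceived}, with $\Sigma=\Sigma_\omega$ and with $\Theta$ equal to
\[
\Theta_m(\pi)=\Bigl[A_0+\sum_{j\ne m}B_jf_j,\ \ A-\sum_{j\ne m}B_jF_j,\ \ B_m\Bigr]^\top .
\]
Her complete-information problem is to minimize her cost over $\mathcal P_m$ under these dynamics, with $\alpha_m=0$.

\begin{assumption}\label{a1}
For each $m$ and $\pi\in\mathcal P$, this problem has exactly one minimizer $\Psi_m(\pi)$. The minimizer is the same for all initial states and is continuous in $\pi$.
\end{assumption}

The expected cost depends on the noise only through its first two moments. Hence
\begin{equation}\label{br}
\Psi_m(\pi)=\Phi_m(\Theta_m(\pi),\Sigma_\omega,x,0)\qquad\text{for every }x.
\end{equation}
The feedback Nash equilibria are the fixed points of $\Psi=(\Psi_1,\dots,\Psi_M)$, and one exists by Brouwer's theorem. For $\mu>0$, put $|\pi_m|_\mu=\mu\|F_m\|+\|f_m\|$ and $\|\pi\|_\mu=\sum_m|\pi_m|_\mu$.

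\begin{assumption}\label{a2}
For some fixed point $\pi^*$ of $\Psi$, some $\mu>0$ and some $\zeta\in(0,1)$, we have $\|\Psi(\pi)-\pi^*\|_\mu\le\zeta\|\pi-\pi^*\|_\mu$ for all $\pi\in\mathcal P$.
\end{assumption}

Thus $\pi^*$ is the only equilibrium.

\section{Main Convergence Result}\label{sec:main}

The remaining hypotheses concern the stability of the state, the sensitivity of the greedy strategy, and the schedules.

\begin{assumption}\label{a3}
There is $\chi\in(0,1)$ such that $\|A-\sum_mB_mF_m\|\le\chi$ for all $\pi\in\mathcal P$.
\end{assumption}

\begin{assumption}\label{a4}
For each $m$ there are $\delta_m,L_m>0$ with the following property. Let $\pi\in\mathcal P$, and suppose that
\[
\Delta_m:=\max\{\|\Theta-\Theta_m(\pi)\|,\ \|\Sigma-\Sigma_\omega\|,\ \alpha\}\le\delta_m .
\]
Then $(\Theta,\Sigma)$ is feasible. Moreover, for every $x$ the minimizer is unique and
\[
|\Phi_m(\Theta,\Sigma,x,\alpha)-\Phi_m(\Theta_m(\pi),\Sigma_\omega,x,0)|_\mu\le L_m\Delta_m .
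\]
\end{assumption}

\begin{condition}\label{cond}
There are $\lambda>1$, $\tau,\bar\tau,\bar\alpha>0$, $\underline\tau\ge0$ and $\nu_m\in(0,\frac12)$ such that, for $k\ge1$,
\[
\tau_m^{(k)}=\lfloor\underline\tau+\tau\lambda^k+\tilde\tau_m^{(k)}\rfloor,\qquad \alpha_m^{(k-1)}=\bar\alpha\,(\tau_m^{(k)})^{-\nu_m}.
\]
The shifts $\tilde\tau_m^{(k)}\in[0,\bar\tau]$ may be random, and are independent of the noise sequences.
\end{condition}

Let $k_m(t)=\max\{k:T_m^{(k)}\le t\}$. The profile in use at time $t$ is $\pi(t)=(\pi_m^{(k_m(t))})_{m\le M}$. Set
\[
\gamma_1=-\frac{\ln\zeta}{\ln\lambda},\qquad\gamma_2=\frac12-\max_m\nu_m,\qquad\gamma_3=\min_m\nu_m,\qquad q=\min\{\gamma_1,\gamma_2,\gamma_3\}.
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a4} and Condition~\ref{cond} hold. For each $\delta\in(0,1)$, with probability at least $1-\delta$, we have for all $t\ge3$
\begin{equation}\label{main}
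\|\pi(t)-\pi^*\|_\mu\le C\Bigl[\sqrt{\log\log t+\log\tfrac1\delta}\;\bigl(t^{-\gamma_1}\log t+t^{-\gamma_2}\bigr)+t^{-\gamma_3}\Bigr],
\end{equation}
and consequently
\begin{equation}\label{orig}
\|\pi(t)-\pi^*\|_\mu\le C\max\Bigl\{\bigl((\log t)^{\frac32}+(\log\tfrac1\delta)^{\frac32}\bigr)t^{-\gamma_1},\ \sqrt{\log t+\log\tfrac1\delta}\;t^{-\gamma_2},\ t^{-\gamma_3}\Bigr\}.
\end{equation}
Almost surely, $\|\pi(t)-\pi^*\|_\mu=O(t^{-q}\log t\,\sqrt{\log\log t})$ as $t\to\infty$, with a random implied constant.
\end{theorem}

The bound \eqref{orig} and the almost-sure rate give Theorem~1 of \citet{cgz}. Their unspecified exponent $c_0$ can be taken to be $3/2$, and their burn-in time $T(\delta)=O((\log\frac1\delta)^{c_1})$ can be taken to be $3$.

\section{Sketched Proof of Theorem~\ref{thm}}\label{sec:sketch}

Let $\eps_k=\sqrt{\lambda^{-k}\log(2k/\delta)}$, the statistical accuracy of an average over the $k$-th epoch.

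\textbf{Step 1: One event.}
With probability at least $1-\delta$, sums of the noise multiplied by a constant, the state or the noise itself are within $C\lambda^k\eps_k$ of their nominal values, on every window up to the end of epoch $k$. By stability, the state and the noise then have energy at most $C\lambda^k\eps_k$ on any window of length $O(\lambda^{k/2})$. The players' clocks disagree only on two such windows per epoch. The later steps involve no probability.

\textbf{Step 2: Estimation error.}
The correlation matrix between $(1,\omega_{t-1},v_t^m)$ and $(1,x_t,v_t^m)$ is nearly block triangular, with invertible diagonal. So the regression is well conditioned in the latter coordinates, and its error there is $O(\eps_k)$. Returning to the original coordinates costs a factor $1/\alpha_m^{(k-1)}$.

\textbf{Step 3: Contraction.}
When this error is small, Assumption~\ref{a4} makes the update an approximate best response. When it is not small, the same inequality holds because $\mathcal P$ is bounded. The resulting recursion is therefore valid from the first epoch on, and it remains to sum it.

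\section{Conclusion}\label{sec:concl}

Convergence under opponent unawareness follows from one scalar concentration bound and linear algebra. The proof uses the schedules only through the bounds \eqref{sched} below and the fact that they do not anticipate the noise. It therefore also covers shifts as large as $\bar\tau\lambda^{k/2}$, and shifts that a player chooses from her past observations at the start of each epoch. The two stability assumptions are used as in \citet{cgz}, and we have not tried to weaken them.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem[Chu et~al.(2026)]{cgz} Chu, D., Gao, X., and Zhang, Y. (2026). Learning under opponent unawareness in linear-quadratic stochastic games. arXiv:2608.08268.
\bibitem[Foster and Young(2006)]{fy} Foster, D.~P. and Young, H.~P. (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics}, 1:341--367.
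\bibitem[Howard et~al.(2021)]{hrms} Howard, S.~R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49:1055--1080.
\bibitem[Jedra and Proutiere(2021)]{jp} Jedra, Y. and Proutiere, A. (2021). Minimal expected regret in linear quadratic control. arXiv:2109.14429.
\bibitem[Lai and Wei(1982)]{lw} Lai, T.~L. and Wei, C.~Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166.
\bibitem[Mania et~al.(2019)]{mtr} Mania, H., Tu, S., and Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826.
\bibitem[Sarkar and Rakhlin(2019)]{sr} Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. In \emph{International Conference on Machine Learning}, PMLR 97:5610--5618.
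\bibitem[Simchowitz and Foster(2020)]{sf} Simchowitz, M. and Foster, D.~J. (2020). Naive exploration is optimal for online LQR. In \emph{International Conference on Machine Learning}.
\bibitem[Simchowitz et~al.(2018)]{smtjr} Simchowitz, M., Mania, H., Tu, S., Jordan, M.~I., and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. In \emph{Conference on Learning Theory}.
\bibitem[S\"oderstr\"om and Stoica(1983)]{ss} S\"oderstr\"om, T. and Stoica, P. (1983). \emph{Instrumental Variable Methods for System Identification}. Springer.
\bibitem[Vershynin(2018)]{ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Ville(1939)]{ville} Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.
\bibitem[Wang and Janson(2020)]{wj} Wang, F. and Janson, L. (2020). Exact asymptotics for linear quadratic adaptive control. arXiv:2011.01364.
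\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

Appendix~\ref{app:est} bounds the estimation error, using one auxiliary lemma. Appendix~\ref{app:dev} turns this into a bound on the strategies, and Appendix~\ref{app:thm} finishes the proof. The auxiliary lemma is proved in Appendix~\ref{app:aux}.

Two players' $k$-th update times differ by at most $(\bar\tau+1)k\le C\lambda^{k/2}$. So Condition~\ref{cond} gives a constant $\bar C$ such that, for all $k\ge1$ and all players $m,j$,
\begin{equation}\label{sched}
c\lambda^k\le\tau_m^{(k)}\le T_m^{(k)}\le\bar C\lambda^k,\quad\ |T_m^{(k)}-T_j^{(k)}|\le C\lambda^{k/2},\quad\ c\lambda^{-\nu_mk}\le\alpha_m^{(k-1)}\le C\lambda^{-\nu_mk}.
\end{equation}
A \emph{$k$-window} is an interval of integers contained in $[0,\bar C\lambda^k)$. Fix $\delta\in(0,1)$ and put
\[
\eps_k=\sqrt{\lambda^{-k}\log(2k/\delta)},\qquad \xi_t=(\omega_t,v_t^1,\dots,v_t^M),\qquad w_t=(1,x_t,\xi_t).
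\]
Note that $\eps_k\ge c\lambda^{-k/2}$. Let $\Gamma=\operatorname{Cov}(\xi_t)=\operatorname{diag}(\Sigma_\omega,I,\dots,I)$, and let $\bar\Gamma$ be $\Gamma$ with $1+n$ zero rows added on top. Finally, write $\pi^{(k)}=(\pi_m^{(k)})_{m\le M}$.

\subsection{Estimation Error}\label{app:est}

All the probability in the proof is contained in the following lemma.

\begin{lemma}[Window bounds]\label{lem:win}
There is an event $E_\delta$ of probability at least $1-\delta$ on which, for every $k\ge1$ with $\eps_k\le1$ and every $k$-window $\mathcal J$,
\[
\textup{(a)}\ \ \sum_{t\in\mathcal J}\|w_t\|^2\le C(|\mathcal J|+\lambda^k\eps_k),\qquad\quad
\textup{(b)}\ \ \Bigl\|\sum_{t\in\mathcal J}(w_t\xi_t^\top-\bar\Gamma)\Bigr\|\le C\lambda^k\eps_k .
\]
\end{lemma}

Since the bounds hold for all windows simultaneously, they apply to random windows as well.

\begin{proposition}\label{prop}
There is a constant $c_*\in(0,1]$ such that, on $E_\delta$, for every $m$ and every $k$ with $\eps_k\le c_*$,
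\[
\|\hat\Theta_m^{(k)}-\Theta_m(\pi^{(k-1)})\|\le\frac{C\eps_k}{\alpha_m^{(k-1)}},\qquad
\|\hat\Sigma_m^{(k)}-\Sigma_\omega\|\le C\Bigl(\eps_k+\max_j(\alpha_j^{(k-1)})^2\Bigr).
\]
\end{proposition}

\begin{proof}
Fix a sample path in $E_\delta$. We take $c_*<\sqrt{(\log2)/\lambda}$, so that $k\ge2$ and the epoch $\mathcal I=\mathcal I_m^{(k)}$ does not contain $t=0$. Write $\eps=\eps_k$, $N=|\mathcal I|$, $z_t=z_t^m$ and $\Theta=\Theta_m(\pi^{(k-1)})$, and drop the index $(k-1)$ from $F_j,f_j,\alpha_j$. Let $\av{\cdot}$ denote the average over $t\in\mathcal I$. By \eqref{sched} and Lemma~\ref{lem:win},
\begin{gather}
\av{\|w_t\|^2}\le C,\qquad\av{w_t\xi_t^\top}=\bar\Gamma+O(\eps),\label{avg}\\
\frac1N\sum_{t\in\mathcal J}\|w_t\|^2\le C\eps\quad\text{for every $k$-window $\mathcal J$ of length $O(\lambda^{k/2})$}.\label{short}
\end{gather}
On $\mathcal I$ we have $z_t=Gy_t$, where
\[
y_t=(1,x_t,v_t^m),\qquad G=\begin{bmatrix}1&0&0\\0&I&0\\f_m&-F_m&\alpha_mI\end{bmatrix},\qquad\|G\|\le C,\quad\|G^{-1}\|\le\frac C{\alpha_m}.
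\]

\textbf{Step 1: The regression noise.}
Let $e_t=x_{t+1}-\Theta^\top z_t$. By \eqref{state}, $e_t=\bar e_t+\tilde e_t$, with
\[
\bar e_t=\omega_t+\sum_{j\ne m}\alpha_jB_jv_t^j,\qquad\tilde e_t=\sum_{j\ne m}B_j(u_t^j+F_jx_t-f_j-\alpha_jv_t^j).
\]
All strategies and exploration scales are bounded, so $\bar e_t$, $\tilde e_t$ and $x_{t+1}$ have norm at most $C\|w_t\|$ for every $t$. Also, $\tilde e_t=0$ when all players are in their $k$-th epoch. By \eqref{sched}, this holds throughout $\mathcal I$ except on an initial and a final window of length $O(\lambda^{k/2})$. So \eqref{short} gives $\av{\|\tilde e_t\|\,\|w_t\|}\le C\eps$, and replacing $e_t$ by $\bar e_t$ changes each average below by $O(\eps)$. Since $\bar e_t$ does not involve $v_t^m$, \eqref{avg} yields
\begin{equation}\label{noise}
\av{y_te_t^\top}=O(\eps),\qquad\av{e_t\omega_t^\top}=\Sigma_\omega+O(\eps),\qquad\av{e_te_t^\top}=\Sigma_\omega+\sum_{j\ne m}\alpha_j^2B_jB_j^\top+O(\eps).
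\end{equation}

\textbf{Step 2: Excitation.}
By \eqref{avg} and \eqref{noise},
\[
\av{x_{t+1}\omega_t^\top}=\Theta^\top G\av{y_t\omega_t^\top}+\av{e_t\omega_t^\top}=\Sigma_\omega+O(\eps).
\]
Shifting the time index by one adds one term to this average and removes another. Each has norm at most $C\|w_s\|^2/N$ for some $s\in[0,\bar C\lambda^k)$, so each is $O(\eps)$ by \eqref{short}. Hence $\av{x_t\omega_{t-1}^\top}=\Sigma_\omega+O(\eps)$.

Let $g_t=(1,\omega_{t-1},v_t^m)$. Lemma~\ref{lem:win}, applied to $\mathcal I$ and $\mathcal I-1$, gives $\av{\|g_t\|^2}\le C$ and $\av{\omega_{t-1}}=O(\eps)$. With \eqref{avg} for the last block row, we obtain
\[
\av{g_ty_t^\top}=\begin{bmatrix}1&*&*\\0&\Sigma_\omega&*\\0&0&I\end{bmatrix}+O(\eps).
\]
The starred blocks have norm at most $C$ by Cauchy--Schwarz. By back substitution, the triangular matrix has an inverse of norm at most $C$. If $c_*$ is small enough, the same is true of $\av{g_ty_t^\top}$. Then, for every vector $\theta$,
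\[
\|\theta\|^2\le C\|\av{g_t\,y_t^\top\theta}\|^2\le C\av{\|g_t\|^2}\av{(y_t^\top\theta)^2}\le C\av{(y_t^\top\theta)^2}.
\]
That is, $\av{y_ty_t^\top}\succcurlyeq cI$.

\textbf{Step 3: The normal equations.}
Put $\Lambda=\hat\Theta_m^{(k)}-\Theta$ and $U=G^\top\Lambda$, so that $\Lambda^\top z_t=U^\top y_t$. Equation \eqref{rls} reads
\[
\av{z_tz_t^\top}\Lambda=\av{z_te_t^\top}-\tfrac{\beta_m}N(\Lambda+\Theta).
\]
Take the Frobenius inner product with $\Lambda$, and use $-\tr(\Lambda^\top(\Lambda+\Theta))\le\frac14\|\Theta\|_F^2\le C$ and $1/N\le C\eps^2$. By Step~2 and \eqref{noise},
\[
c\|U\|_F^2\le\tr\bigl(U^\top\av{y_ty_t^\top}U\bigr)\le\tr\bigl(U^\top\av{y_te_t^\top}\bigr)+C\eps^2\le C\eps\|U\|_F+C\eps^2 .
\]
Hence $U=O(\eps)$, and $\|\Lambda\|\le\|G^{-1}\|\,\|U\|\le C\eps/\alpha_m$. The fitted residuals are $e_t-U^\top y_t$. Since $U=O(\eps)$, $\av{y_te_t^\top}=O(\eps)$ and $\av{\|y_t\|^2}\le C$, we get $\hat\Sigma_m^{(k)}=\av{e_te_t^\top}+O(\eps^2)$. The last identity in \eqref{noise} completes the proof.
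\end{proof}

\subsection{Strategy Deviation}\label{app:dev}

\begin{lemma}\label{lem:dev}
Let $\eta_k=\sqrt{\log(2k/\delta)}\,\lambda^{-\gamma_2k}+\lambda^{-\gamma_3k}$. On $E_\delta$, for every $k\ge1$,
\[
\|\pi^{(k)}-\Psi(\pi^{(k-1)})\|_\mu\le C\eta_k .
\]
\end{lemma}

\begin{proof}
We have $\eps_k\le\eta_k$. So if $\eta_k\le c_*$, Proposition~\ref{prop} and \eqref{sched} give a constant $C_1$ such that, for all $m$,
\[
\max\bigl\{\|\hat\Theta_m^{(k)}-\Theta_m(\pi^{(k-1)})\|,\ \|\hat\Sigma_m^{(k)}-\Sigma_\omega\|,\ \alpha_m^{(k)}\bigr\}\le C_1\eta_k .
\]
Let $c'=\min\{c_*,\min_m\delta_m/C_1\}$. If $\eta_k\le c'$, then Assumption~\ref{a4} shows that each player adopts her new estimate. Together with \eqref{br}, it gives $|\pi_m^{(k)}-\Psi_m(\pi^{(k-1)})|_\mu\le L_mC_1\eta_k$, and we sum over $m$. If $\eta_k>c'$, the claim holds with $C=\operatorname{diam}(\mathcal P)/c'$, since both profiles lie in $\mathcal P$.
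\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

Work on $E_\delta$, and let $a_k=\|\pi^{(k)}-\pi^*\|_\mu$. Then $a_0\le C$. By Lemma~\ref{lem:dev} and Assumption~\ref{a2}, $a_k\le\zeta a_{k-1}+C\eta_k$ for all $k\ge1$. Thus $a_k\le C\zeta^k+C\sum_{i=1}^k\zeta^{k-i}\eta_i$. For $r>0$, the sum $\sum_{i=1}^k\zeta^{k-i}r^i$ is at most $k\zeta^k$ if $r\le\zeta$, and at most $r^k/(1-\zeta/r)$ if $r>\zeta$. Applying this with $r=\lambda^{-\gamma_2}$ and $r=\lambda^{-\gamma_3}$, and using $\zeta=\lambda^{-\gamma_1}$, we get
\[
a_k\le C\Bigl[\sqrt{\log\tfrac{2(k+1)}\delta}\,\bigl((k+1)\lambda^{-\gamma_1k}+\lambda^{-\gamma_2k}\bigr)+\lambda^{-\gamma_3k}\Bigr],\qquad k\ge0 .
\]
For $t\ge3$ and $k=k_m(t)$, \eqref{sched} gives $c\lambda^k\le t\le C\lambda^k$, and hence $k+1\le C\log t$. Since $\|\pi(t)-\pi^*\|_\mu\le\sum_ma_{k_m(t)}$, this proves \eqref{main}.

The bound \eqref{orig} follows from $\log\log t\le\log t$ and
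\[
\log t\,\sqrt{\log t+\log\tfrac1\delta}\le\bigl(\log t+\log\tfrac1\delta\bigr)^{\frac32}\le\sqrt2\,\bigl((\log t)^{\frac32}+(\log\tfrac1\delta)^{\frac32}\bigr).
\]
Finally, $\bigcup_{i\ge2}E_{1/i}$ has probability one. On each path in this union, \eqref{main} holds for some fixed $\delta$, which gives the almost-sure rate. \qed

\subsection{Proof of Lemma~\ref{lem:win}}\label{app:aux}

We use two textbook facts.
\begin{itemize}
\item If $X$ and $Y$ are centered sub-Gaussian variables, possibly dependent, then there are $K,s_0>0$ such that $\E e^{sX}\le e^{Ks^2}$ for all real $s$, and $\E e^{s(XY-\E XY)}\le e^{Ks^2}$ for $|s|\le s_0$ \citep[Sections~2.5 and~2.7]{ver}.
\item A nonnegative supermartingale that starts at $1$ ever reaches a level $b>0$ with probability at most $1/b$ \citep{ville}.
\end{itemize}

\textbf{Step 1: The event.}
Let $\mathcal F_t$ be generated by the shifts, the initial models and $\xi_0,\dots,\xi_{t-1}$. Then $x_t$ is $\mathcal F_t$-measurable and $\xi_t$ is independent of $\mathcal F_t$. Let $D_t$ be one of the $d$ entries of the matrix $w_t\xi_t^\top-\bar\Gamma$. Put $h_t=x_{t,l}^2$ if $D_t$ has the form $x_{t,l}\xi_{t,i}$, and $h_t=1$ otherwise. By the first fact, for suitable $K,s_0$ and all $|s|\le s_0$, the process
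\[
\exp\Bigl(\sum_{t<T}(sD_t-Ks^2h_t)\Bigr),\qquad T=0,1,\dots,
\]
is a supermartingale that starts at $1$. Choose $p\ge2$ with $2^p\ge4d$. Let $E_\delta$ be the event that this process stays below $(2k/\delta)^p$ for every entry, every $k$ with $\eps_k\le1$, and both values $s=\pm s_0\eps_k$. By the second fact,
\[
\mathbb P(E_\delta^c)\le2d\sum_{k\ge1}\Bigl(\frac\delta{2k}\Bigr)^p\le4d\,2^{-p}\delta\le\delta .
\]
On $E_\delta$, take logarithms, use $\log(2k/\delta)=\lambda^k\eps_k^2$, and divide by $s_0\eps_k$. This gives
\begin{equation}\label{prefix}
\Bigl|\sum_{t<T}D_t\Bigr|\le C\eps_k\Bigl(\lambda^k+\sum_{t<T}h_t\Bigr)\qquad\text{for all }T\ge0 .
\end{equation}

\textbf{Step 2: The window bounds.}
A sum over a $k$-window is the difference of two sums in \eqref{prefix} with $T\le\lceil\bar C\lambda^k\rceil$. This proves (b) for the entries with $h_t=1$. Taking the trace of the block $\xi_t\xi_t^\top-\Gamma$, we obtain
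\begin{equation}\label{energy}
\sum_{t\in\mathcal J}\|\xi_t\|^2\le C(|\mathcal J|+\lambda^k\eps_k)\qquad\text{for every $k$-window }\mathcal J .
\end{equation}
By Assumption~\ref{a3} and the boundedness of the offsets and exploration scales, every path satisfies $\|x_{t+1}\|\le\chi\|x_t\|+C(1+\|\xi_t\|)$. Convexity of the square gives $\|x_{t+1}\|^2\le\chi\|x_t\|^2+C(1+\|\xi_t\|^2)$, and therefore
\[
\|x_t\|^2\le C+C\sum_{i=1}^t\chi^{i-1}\|\xi_{t-i}\|^2 .
\]
Sum this over $t\in\mathcal J$. Each set $(\mathcal J-i)\cap[0,\infty)$ is a $k$-window no longer than $\mathcal J$, so \eqref{energy} and $\sum_i\chi^{i-1}<\infty$ give (a). Applied to the longest $k$-window, (a) shows that $\sum_{t<T}\|x_t\|^2\le C\lambda^k$ for $T\le\lceil\bar C\lambda^k\rceil$. Inserting this in \eqref{prefix} proves (b) for the remaining entries. \qed

\end{document}
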